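# Learning is necessary for conditional two-sample testing under unspecified dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence bounds for a learning method give a conditional two-sample test, whose level holds for every joint law of the two data sets. We prove the converse. For any convex symmetric prior set and any fixed design, a test with this property under Gaussian noise implies a confidence band whose width is the test's detection threshold, up to a polylogarithmic factor. This holds in every seminorm, and a Euclidean version holds for arbitrary prior sets. Comparing two bands is therefore a near-optimal test, and the classical polynomial advantage of testing over estimation disappears once a fixed fraction of the noise may be dependent across the data sets. The main step is a Fano inequality for two-sample tests. It rests on a result of independent interest: every law satisfying a Poincaré inequality is, up to a small total variation error, a convolution factor of a Gaussian with polylogarithmic variance.

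## 1 Introduction and related work

Two systems are often compared by fitting a regression function to each and reporting the covariates at which the confidence bands separate. Massiani et al. [1] build a finite-sample theory on this procedure, which they summarize as "learning precedes testing". Conditional tests have no power without assumptions [2, 3], and their theorem shows that any prior set admitting confidence bounds is a sufficient assumption. It leaves open whether confidence bounds are necessary, and how much power is lost by using them.

Classical theory suggests that the loss is large. For functions of smoothness $s$ in dimension $p$, a difference of $L^2$ size $n^{-2s/(4s+p)}$ can be detected, while the estimation error is $n^{-s/(2s+p)}$ [4, 5]. These faster tests use the independence of the two data sets. The guarantee in [1, Theorem 4.2] does not, because it is proved by a union bound. It remains valid when the systems share disturbances or the data sets overlap to an unknown extent.

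We show that this robustness accounts for the whole gap, up to logarithms. Any test that has it requires the prior set to be learnable, even if power is requested only for independent data sets.

The mechanism is simple for a Gaussian prior. A random regression function common to both systems correlates the data sets, and negatively correlated noise can cancel this correlation. The null then looks exactly like an alternative. A general prior set supports no useful Gaussian prior, and by Cramér's theorem [6] no other law becomes exactly Gaussian when an independent vector is added. We show that approximate cancellation is nevertheless possible for a prior that can be extracted from any large packing.

**Related work.** The closest testing result we know is [7]. It allows unknown couplings within i.i.d. pairs and obtains the rate $n^{-1/2}$ in kernel mean distance, using a two-point lower bound. The lower bounds of [8, 9] concern confidence intervals for a single data set sampled online. We know of no earlier general reduction from estimation to two-sample testing with only a logarithmic loss.

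Our last step, from entropy bounds to estimators, follows established ideas [10–13] and is not claimed as a contribution. Other borrowed techniques are credited where they appear.

**Contributions and outline.** Section 3 formalizes validity under dependence. We then prove the following.

1. Valid tests imply confidence bounds (Theorems 4.1 and 4.3), and tests of the form used in [1] are near-optimal (Corollary 4.2).
2. Fano's inequality holds for valid two-sample tests (Theorem 4.4).
3. Poincaré laws are approximate factors of a Gaussian (Theorem 4.5).

Section 5 discusses sharpness. All proofs are in the appendices.

## 2 Preliminaries and notation

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. The standard Gaussian law on $\mathbb R^d$ is $\gamma_d$, and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

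**Subgaussianity, Poincaré inequality.** A random vector $E$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle h,E\rangle}\le e^{\sigma^2|h|^2/2}$ for all $h$. A function is *admissible* if it is $C^1$ with polynomially bounded gradient. A random vector $X$ is *$a$-Poincaré* if all its moments are finite and
$$\operatorname{Var}g(X)\le a^2\,\mathbb E|\nabla g(X)|^2$$
for all admissible $g$. The law $\gamma_d$ is $1$-Poincaré.

**Prior sets, sampling operators.** A *prior set* is a nonempty set $\mathcal F$ of functions $\mathcal X\to\mathbb R^m$. For $i\in\{1,2\}$, fix a design of $n_i$ covariates, and let $M_if\in\mathbb R^{mn_i}$ list the values of $f$ on it. We set
$$Mf=(M_1f,M_2f),\qquad d=m(n_1+n_2),\qquad \ell=\ln(ed).$$
Seminorms may take the value $\infty$. The main example is
$$N_w(g)=\sup_{x\in\mathcal X}|g(x)|/w(x),$$
for a width profile $w:\mathcal X\to(0,\infty]$.

## 3 Conditional testing with dependent data sets

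**Setup.** We observe $Y_i=M_if_i+E_i$ for $i\in\{1,2\}$, where $f_1,f_2\in\mathcal F$.

**Definition 3.1.** Let $\rho\in[0,1]$. The noise $E=(E_1,E_2)$ is *$\rho$-dependent* if
$$E=\sqrt\rho\,E'+\sqrt{1-\rho}\,W,$$
where each block of $E'=(E'_1,E'_2)$ is standard Gaussian, the joint law of the blocks is arbitrary, and $W\sim\gamma_d$ is independent of $E'$.

Each data set on its own thus has i.i.d. standard Gaussian noise. The case $\rho=0$ is independence, and $\rho=1$ allows every joint law.

**Types of guarantees.** A test is a measurable map $\psi:\mathbb R^d\to[0,1]$ giving the probability of rejection.

**Definition 3.2.** A test is *$\rho$-valid* if $\mathbb E\psi(Mf+E)\le1/3$ for all $f\in\mathcal F$ and all $\rho$-dependent $E$. It *detects* the pair $(f_1,f_2)$ if
$$\mathbb E\psi\big((M_1f_1,M_2f_2)+W\big)\ge2/3,\qquad W\sim\gamma_d .$$

A covariate rejection region $\chi$, in the sense of [1], defines the test $\psi=\mathbf 1\{\chi\ne\emptyset\}$. Definition 3.2 asks little of $\chi$. Its level is needed only when $f_1=f_2$ everywhere, its power only for independent data sets, and it need not locate the difference. The tests of [1, Theorem 4.2] with level at most $1/3$ are $1$-valid.

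## 4 From hypothesis testing to confidence bounds

Throughout this section, $\rho\in(0,1]$ and
$$L=C_0\,\rho^{-1/2}\,\ell^{5/2},$$
where the constant $C_0\ge1$ is fixed in Appendix B.

### 4.1 Valid tests imply learning methods

**Theorem 4.1.** *Let $\mathcal F$ be convex and symmetric, and let $N$ be a seminorm. Assume that some $\rho$-valid test detects every pair in $\mathcal F$ with $N(f_1-f_2)>1$. Then there is a learning method $\hat f:\mathbb R^d\to\mathcal F$ with the following property. For all $f\in\mathcal F$, $\sigma\ge1$, $\sigma$-subgaussian $E$ and $\delta\in(0,1)$,*
$$\mathbb P\Big[N\big(\hat f(Mf+E)-f\big)\le C\sigma\,\ell L\sqrt{\ln(2/\delta)}\Big]\ge1-\delta .$$

The theorem covers the ball of every reproducing kernel Hilbert space with a matrix-valued kernel, as well as Hölder, Besov, total variation and nuclear norm balls. It makes no assumption on the designs. The learning method uses the pooled design, so it has as much data as the test. When the designs coincide, one data set suffices.

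**Corollary 4.2.** *Let $\mathcal F$ be convex and symmetric, and let $M_1=M_2$. Assume that some $\rho$-valid test detects every pair with $|f_1(x)-f_2(x)|>w(x)$ for at least one $x$. For $\alpha\in(0,1)$, set*
$$B(x)=C\rho^{-1/2}\ell^{7/2}\sqrt{\ln(4/\alpha)}\;w(x).$$
*There are estimates $\hat f_i$, each computed from $Y_i$ alone, such that the region*
$$\chi=\{x:|\hat f_1(x)-\hat f_2(x)|>2B(x)\}$$
*satisfies, with probability at least $1-\alpha$,*
$$\{x:|f_1(x)-f_2(x)|>4B(x)\}\subseteq\chi\subseteq\{x:f_1(x)\ne f_2(x)\}.$$
*This holds for all $f_1,f_2\in\mathcal F$ and all $1$-subgaussian $E_1,E_2$, whatever their joint law.*

The region $\chi$ has exactly the form used in [1, Theorem 4.2]. If any valid test can notice that a discrepancy exceeds $w$ somewhere, then comparing bands finds all covariates where it exceeds a polylogarithmic multiple of $w$.

For the Euclidean loss on the design, no structure is needed on the prior set.

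**Theorem 4.3.** *Let $\mathcal F$ be arbitrary and $\varepsilon>0$. Assume that some $\rho$-valid test detects every pair with $|Mf_1-Mf_2|>\varepsilon$. Then there is a learning method $\hat f$ such that, for all $f\in\mathcal F$, $\sigma\le1/(16L)$, $\sigma$-subgaussian $E$ and $\delta\in(0,1)$,*
$$\mathbb P\Big[\big|M\hat f(Mf+E)-Mf\big|\le5\varepsilon+C\sigma\sqrt{\ln(2/\delta)}\Big]\ge1-\delta .$$

This noise level is reached by averaging $O(\ell^5/\rho)$ independent repetitions of the experiment.

### 4.2 A Fano inequality for two-sample tests

Both theorems follow from the next result.

**Theorem 4.4.** *Let $f_1,\dots,f_J\in\mathcal F$ be such that the vectors $Mf_j$ lie in a Euclidean ball of radius $r$. If some $\rho$-valid test detects $(f_i,f_j)$ for all $i\ne j$, then*
$$J\le4\exp(L^2r^2).$$

The usual Fano inequality gives $\ln J\le C(1+r^2)$ when one can identify which of the $J$ functions generated the data. Theorem 4.4 gives nearly the same bound when one can only decide whether two of them are equal.

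### 4.3 Approximate factors of a Gaussian

The noise that defeats the test is built from the following theorem, our main technical result.

**Theorem 4.5.** *Let $\delta\in(0,1)$, and let $X$ be an $a$-Poincaré vector in $\mathbb R^d$ with*
$$a\le c\,[\ln(ed/\delta)]^{-5/2}.$$
*Then there is a random vector $U$, independent of $X$, such that*
$$d_{\rm TV}\big(\operatorname{law}(X+U),\gamma_d\big)\le\delta.$$

No product structure, symmetry or log-concavity is assumed. The vector $X$ may have norm of order $a\sqrt d$. In particular, simply taking $U\sim\gamma_d$ fails, since the resulting excess variance can be detected.

## 5 Examples and sharpness

**Strength of the dependence.** Let $m=1$, let both designs consist of the same $n\ge3$ distinct points, and let $\mathcal F=\mathbb R^n$ be all functions on them. For $\rho$-dependent noise, expanding the square gives
$$\mathbb E\big||E_1-E_2|^2-2n\big|\le C(\rho n+\sqrt n).$$
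By Markov's and Chebyshev's inequalities, thresholding $|Y_1-Y_2|^2$ gives a $\rho$-valid test that detects all pairs at distance larger than $\varepsilon=C(\rho n+\sqrt n)^{1/2}$. A ball of radius $2\varepsilon$ contains $2^n$ points at such mutual distances. Theorem 4.4 therefore requires
$$L\ge c\,(\rho+n^{-1/2})^{-1/2}.$$
Its dependence on $\rho$ is optimal for $\rho\ge n^{-1/2}$, and no polylogarithmic version holds when independence is guaranteed.

**Output dimension.** Take $n$ observations of an unconstrained $\mathbb R^m$-valued output at a single covariate. The estimation error is of order $\sqrt{m/n}$, and independent data sets allow testing at distance $m^{1/4}/\sqrt n$. By Theorem 4.1, a $1$-valid test needs distance $\sqrt{m/n}$ up to logarithms. This explains the trace of the noise covariance in the thresholds of [1].

**Smooth functions.** For a Sobolev ball observed on a regular grid, take $N$ proportional to the empirical $L^2$ norm. For any fixed $\rho>0$, the separation rate of $\rho$-valid tests is the estimation rate $n^{-s/(2s+p)}$, up to logarithms.

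## 6 Conclusion

When the joint law of the data sets is unspecified, conditional two-sample testing and learning are equivalent up to polylogarithmic factors. This holds in every seminorm for convex symmetric prior sets, and in the empirical Euclidean norm for all prior sets.

Our results concern fixed designs and finite-dimensional outputs, whose dimension enters only through $\ell$. The test must be valid for Gaussian noise. The learning methods are not computationally efficient in general, and we have not optimized the powers of $\ell$.

## Appendix A Proof of Theorem 4.5

### A.1 Setup and goal

Fix $K=\lceil\ln(ed/\delta)\rceil\ge2$ and let $Z\sim\gamma_d$.

**Proof summary.** The Poincaré inequality bounds the first $K$ cumulants of $X$ in operator norm. We construct a polynomial perturbation of $Z$, of Cornish–Fisher type, that cancels them exactly. The sum has Gaussian moments up to order $K$ and satisfies a weighted Poincaré inequality. After a final smoothing, these two properties force it to be close to a Gaussian in total variation.

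**Tensors.** A *flattening* of a tensor $T$ of order at least $2$ is a matrix obtained by splitting its indices into two nonempty groups. Let $\|T\|_*$ be the largest operator norm of a flattening. Symmetrization does not increase this norm. For symmetric $T$, we write $T[S]$ for its contraction with all indices of a tensor $S$.

For a vector $V$ with finite moments, the symmetric tensors $c_k(V)$ are defined by the formal power series
$$\kappa_V(\xi)=\ln\mathbb Ee^{\langle\xi,V\rangle}=\sum_{k\ge1}\langle c_k(V),\xi^{\otimes k}\rangle .$$
They add under independent sums, and $c_1,\dots,c_K$ determine the moments up to order $K$.

**Gaussian tools.** The Hermite tensors are given by
$$e^{\langle\xi,z\rangle-|\xi|^2/2}=\sum_i\langle H_i(z),\xi^{\otimes i}\rangle/i!.$$
For symmetric $S$ of order $i\ge1$, the variable $\langle S,H_i(Z)\rangle$ is centered with variance $i!\,|S|^2$. Moreover,
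$$\partial_u\langle S,H_i\rangle=i\langle S,e_u\otimes H_{i-1}\rangle,\qquad \langle S,H_i(z+\xi)\rangle=\sum_{j}\binom ij\langle S,H_j(z)\otimes\xi^{\otimes(i-j)}\rangle .\tag{1}$$

We use three standard results.

- **Diagram formula** [19]. Let $S_1,\dots,S_j$ be symmetric tensors of orders $i_1,\dots,i_j\ge1$. The joint cumulant of the variables $\langle S_v,H_{i_v}(Z)\rangle$ is a sum of full contractions of $S_1\otimes\dots\otimes S_j$. The sum runs over the pairings of all indices that form a connected multigraph without loops on $\{1,\dots,j\}$.
- **Maurey–Pisier inequality** [20]. Let $F$ be a polynomial map into a finite-dimensional normed space, $Z'$ an independent copy of $Z$, and $q\ge1$. Then the $L^q$ norm of $F(Z)-\mathbb EF(Z)$ is at most $\pi/2$ times that of $\sum_uZ'_u\partial_uF(Z)$.
- **Gaussian matrix series** [21, Theorem 1.5, integrated]. For matrices $A_u$ with at most $D$ rows and at most $D$ columns, and $q\ge1$,
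$$\Big(\mathbb E\Big\|\sum_uZ_uA_u\Big\|^q\Big)^{1/q}\le C\sqrt{q+\ln D}\,\Big(\|[A_1\cdots A_d]\|+\|[A_1^\top\cdots A_d^\top]\|\Big).$$

### A.2 Consequences of a weighted Poincaré inequality

**Definition A.1.** A vector $V$ with finite moments is *$b$-regular* if there is a random variable $\Lambda\ge0$ with $\|\Lambda\|_{4K}\le b$ such that, for all admissible $g$,
$$\operatorname{Var}g(V)\le\mathbb E\big[\Lambda^2|\nabla g(V)|^2\big].\tag{2}$$

In particular, a $b$-Poincaré vector is $b$-regular.

**Lemma A.2.** *Let $V$ be $b$-regular and $1\le k\le K$. Let $g$ be smooth and tensor-valued, with $\nabla^kg$ bounded and $\mathbb E\nabla^jg(V)=0$ for $0\le j<k$. Then*
$$\|g(V)\|_2\le(3b)^k\sup|\nabla^kg|.$$

*Proof.* Let $h$ be admissible and tensor-valued with $\mathbb Eh(V)=0$. For $p\in[2,4]$, set $D=\|\Lambda|\nabla h(V)|\|_p$. Summing (2) over coordinates gives $\|h(V)\|_2\le D$.

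For $p>2$, apply (2) to $|h|^{p/2}$. Since $p/2\le2$, Hölder's inequality gives
$$\|h(V)\|_p^p\le\|h(V)\|_{p/2}^p+4\,\mathbb E\big[\Lambda^2|\nabla h(V)|^2|h(V)|^{p-2}\big]\le D^p+4D^2\|h(V)\|_p^{p-2}.$$
Hence $\|h(V)\|_p\le\sqrt5D$. A second use of Hölder's inequality yields
$$\|h(V)\|_p\le3b\,\|\nabla h(V)\|_{p'},\qquad \frac1{p'}=\frac1p-\frac1{4K}.$$
Apply this to $g,\nabla g,\dots,\nabla^{k-1}g$ in turn, starting from $p=2$. The exponents stay in $[2,4]$. ∎

The next lemma uses Appell polynomials. See [15, 16] for their use together with Poincaré inequalities.

**Lemma A.3.** *If $V$ is $b$-regular, then $\|c_k(V)\|_*\le(3b)^k$ for $2\le k\le K$.*

*Proof.* Define polynomials $A_i$ with values in the symmetric tensors by
$$e^{\langle\xi,v\rangle-\kappa_V(\xi)}=\sum_i\langle A_i(v),\xi^{\otimes i}\rangle.$$
This series has expectation $1$ at $v=V$, and applying $\nabla_v^j$ multiplies it by $\xi^{\otimes j}$. For symmetric $S$ of order $i$, the polynomial $g=\langle A_i,S\rangle$ therefore satisfies $\mathbb E\nabla^jg(V)=0$ for $j<i$, and $\nabla^ig=S$. For $i\le K$, Lemma A.2 gives $\|g(V)\|_2\le(3b)^i|S|$.

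By Cauchy–Schwarz, the $d^i\times d^j$ matrix $\Gamma_{ij}=\mathbb E[A_i(V)\otimes A_j(V)]$ has operator norm at most $(3b)^{i+j}$ for $i,j\le K$. Multiplying two generating series and taking expectations gives
$$\kappa_V(\xi+\zeta)-\kappa_V(\xi)-\kappa_V(\zeta)=\ln\Big(1+\sum_{i,j\ge1}\langle\xi^{\otimes i},\Gamma_{ij}\zeta^{\otimes j}\rangle\Big).$$

Compare the terms of degree $i\ge1$ in $\xi$ and $j\ge1$ in $\zeta$, where $i+j=k$. On the left we find $\binom ki\langle c_k(V),\xi^{\otimes i}\otimes\zeta^{\otimes j}\rangle$. On the right, expanding the logarithm produces
$$\sum_{t\ge1}\binom{i-1}{t-1}\binom{j-1}{t-1}=\binom{k-2}{i-1}\le\binom ki$$
Kronecker products of matrices $\Gamma$. Each has norm at most $(3b)^k$ and a coefficient of modulus at most $1$.

Composing their weighted sum with the orthogonal projections onto symmetric tensors gives $\binom ki$ times the $d^i\times d^j$ flattening of $c_k(V)$. The bound follows. ∎

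The following is a weighted variant of an argument of Fathi [14, Theorem 2.4 and Lemma 3.2].

**Lemma A.4.** *Let $V$ be $3$-regular, with the same moments as $\gamma_d$ up to order $K$. Let $W\sim\gamma_d$ be independent of $V$, and let $\tau=9e\sqrt{K+1}$. Then the law of $(V+\tau W)/\sqrt{1+\tau^2}$ is within $\delta$ of $\gamma_d$ in total variation.*

*Proof.* Let $h$ be a smooth vector field with bounded derivatives. Choosing coefficients from the top degree down, we find a polynomial field $P$ of degree less than $K$ with $\mathbb E\nabla^j(h-P)(V)=0$ for $j<K$.

Moment matching and Gaussian integration by parts give $\mathbb E[\langle V,P(V)\rangle-\operatorname{div}P(V)]=0$. Since $K\ge2$, we also have $\mathbb E\operatorname{div}(h-P)(V)=0$ and $\mathbb E|V|^2=d$. By Lemma A.2,
$$\big|\mathbb E[\langle V,h(V)\rangle-\operatorname{div}h(V)]\big|=\big|\mathbb E\langle V,(h-P)(V)\rangle\big|\le\sqrt d\;9^K\sup|\nabla^Kh|.\tag{3}$$

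Let $\phi:\mathbb R^d\to[0,1]$ be measurable. For $t\in[0,1]$, set
$$\sigma_t^2=1+\tau^2-t^2,\qquad\phi_t(x)=\mathbb E\phi(x+\sigma_tW).$$
We have $\nabla^k\phi_t(x)=\sigma_t^{-k}\mathbb E[\phi(x+\sigma_tW)H_k(W)]$. Pairing with a symmetric tensor and using Cauchy–Schwarz shows that $|\nabla^k\phi_t|\le\sqrt{k!}\,\tau^{-k}$.

Since $\partial_t\phi_t=-t\Delta\phi_t$,
$$\frac{d}{dt}\mathbb E\phi_t(tV)=\mathbb E[\langle V,h_t(V)\rangle-\operatorname{div}h_t(V)],\qquad h_t(v)=(\nabla\phi_t)(tv).$$
Integrating (3) over $t$ gives
$$\big|\mathbb E\phi(V+\tau W)-\mathbb E\phi(\sqrt{1+\tau^2}\,W)\big|\le\sqrt d\;9^K\sqrt{(K+1)!}\;\tau^{-K-1}\le\sqrt d\,e^{-K-1}\le\delta.\qquad∎$$

### A.3 Prescribing cumulants

We first bound tensor networks by writing them as products of operators, as in [17].

**Lemma A.5.** *Consider a connected multigraph without loops on at least two vertices. Each vertex $v$ carries a tensor $T_v$, with one index for each incident edge and at least one further, free index. The tensor $T$ obtained by contracting along all edges satisfies*
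$$\|T\|_*\le\prod_v\|T_v\|_*.$$

*Proof.* Split the free indices into nonempty sets of inputs and outputs. Let $\mathcal I$ be the set of vertices with an input, and $\mathcal O$ the set of those with an output. Every vertex lies in $\mathcal I\cup\mathcal O$. Order the vertices by increasing value of
$$\operatorname{dist}(v,\mathcal I)-\operatorname{dist}(v,\mathcal O),$$
breaking ties arbitrarily, and orient each edge from its earlier to its later end.

A vertex outside $\mathcal O$ lies in $\mathcal I$ and has a neighbor closer to $\mathcal O$. That neighbor comes strictly later. Symmetrically, a vertex outside $\mathcal I$ has an earlier neighbor. Thus, at every vertex, the map from inputs and incoming edges to outputs and outgoing edges is a flattening of $T_v$.

The chosen flattening of $T$ is the ordered product of these maps, each tensored with an identity, up to permutations of tensor factors. ∎

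Let $R=C_1K^2$, with $C_1\ge3$ fixed in Lemma A.7. For a family $T=(T_2,\dots,T_K)$ of symmetric tensors, where $T_k$ has order $k$, define
$$\|T\|_R=\sum_{k=2}^KR^k\|T_k\|_*,\qquad P_T(z)=\sum_{k=2}^KT_k[H_{k-1}(z)]\in\mathbb R^d .$$
The vector $P_T(Z)$ is centered.

**Lemma A.6.** *For every such family $S$ with $\|S\|_R\le1/2$, there is a family $T$ with $\|T\|_R\le1$ and*
$$c_k\big(Z+P_T(Z)\big)=c_k(Z)+S_k,\qquad2\le k\le K.$$

*Proof.* The Gaussian shift formula, applied to each power of $\langle\xi,P_T(Z)\rangle$, gives the identity of formal series
$$\mathbb Ee^{\langle\xi,Z+P_T(Z)\rangle}=e^{|\xi|^2/2}\,\mathbb Ee^{F},\qquad F=\langle\xi,P_T(Z+\xi)\rangle.$$
By (1),
$$F=\sum_{l=2}^K\sum_{i=0}^{l-1}\binom{l-1}i\langle T_l,H_i(Z)\otimes\xi^{\otimes(l-i)}\rangle .$$

Write $\ln\mathbb Ee^F=\sum_{j\ge1}\operatorname{cum}_j(F)/j!$. The term $j=1$ equals $\sum_l\langle T_l,\xi^{\otimes l}\rangle$. Hence
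$$c_k(Z+P_T(Z))=c_k(Z)+T_k+Q_k(T),$$
where $Q_k$ collects the terms with $j\ge2$. The summands of $F$ with $i=0$ are deterministic and do not contribute to $Q_k$.

By the diagram formula, $Q_k(T)$ is a sum of symmetrized connected networks on $j\ge2$ vertices. Vertex $v$ carries a tensor $T_{l_v}$, with $i_v\ge1$ contracted indices and $l_v-i_v\ge1$ free indices, and $\sum_v(l_v-i_v)=k$. The coefficient of such a network is
$$\frac1{j!}\prod_v\binom{l_v-1}{i_v}\le\frac1{j!}\prod_vK^{i_v}.$$

For $k\le K$ we have $j\le K$, so $n=\sum_vi_v\le K^2$. The number of pairings is then at most $n^{n/2}\le\prod_vK^{i_v}$. We now use Lemma A.5 and $R^k=\prod_vR^{l_v-i_v}$. For $\|T\|_R\le1$, they give
$$\|Q(T)\|_R\le\sum_{j\ge2}\frac1{j!}\Big(\|T\|_R\sum_{i\ge1}(K^2/R)^i\Big)^j\le\sum_{j\ge2}\frac{2^{-j}}{j!}<\frac12 .$$

The polynomial map $T\mapsto S-Q(T)$ therefore sends the unit ball of $\|\cdot\|_R$ into itself. Brouwer's theorem gives a fixed point, which has the required cumulants. ∎

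The next proof is the standard iteration for matrix chaos; see [18].

**Lemma A.7.** *If $C_1$ is large enough and $\|T\|_R\le1$, then $\big\|\,\|\nabla P_T(Z)\|\,\big\|_{4K}\le1$.*

*Proof.* Fix $2\le l\le K$. For $0\le i\le l-2$, let $\mu_i$ be the maximum, over the flattenings of $T_l[H_i(Z)]$, of the $L^{4K}$ norm of the operator norm. Then $\mu_0=\|T_l\|_*$.

For $i\ge1$, such a flattening $F(Z)$ is centered. Apply the Maurey–Pisier inequality, and then the matrix series bound conditionally on $Z$, with $A_u=\partial_uF(Z)$. By (1), both block matrices in that bound are $i$ times flattenings of $T_l[H_{i-1}(Z)]$. We may take $D=d^K$, and $\ln d\le K$, so
$$\mu_i\le Ci\sqrt{4K+K^2}\,\mu_{i-1}\le C'K^2\mu_{i-1}$$
for an absolute constant $C'$.

Since $\nabla P_T=\sum_l(l-1)T_l[H_{l-2}]$, the quantity to be bounded is at most $\sum_lK(C'K^2)^{l-2}\|T_l\|_*$. This is at most $\|T\|_R$ when $C_1=\max(3,C')$. ∎

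### A.4 End of the proof

Let $\tau$ be as in Lemma A.4, and set $\sigma=\sqrt{1+\tau^2}$ and $X_0=\sigma(X-\mathbb EX)$. Since $\sigma R\le CK^{5/2}$, we may choose $c$ in Theorem 4.5 so that $\sigma a\le1/(6R)$.

By Lemma A.3, the family $S_k=-c_k(X_0)$ satisfies $\|S\|_R\le\sum_{k\ge2}2^{-k}=1/2$. Take $T$ from Lemma A.6, let $Z$ be independent of $X$, and set
$$V=X_0+Z+P_T(Z).$$
This vector is centered and has the cumulants, hence the moments, of $\gamma_d$ up to order $K$.

The Efron–Stein inequality, followed by the Poincaré inequalities for $X_0$ and $Z$, gives
$$\operatorname{Var}g(V)\le\mathbb E\Big[\big(\sigma^2a^2+\|I+\nabla P_T(Z)\|^2\big)|\nabla g(V)|^2\Big].$$
So (2) holds with $\Lambda=2+\|\nabla P_T(Z)\|$, and $V$ is $3$-regular by Lemma A.7.

Let $W\sim\gamma_d$ be independent of $(X,Z)$. Lemma A.4 proves the theorem with
$$U=\sigma^{-1}\big(Z+P_T(Z)+\tau W\big)-\mathbb EX.\qquad∎$$

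## Appendix B Proof of Theorem 4.4

### B.1 Extracting a Poincaré prior

We maximize entropy penalized by mutual information. The link between the second variation and maximal correlation is classical; see [22].

**Lemma B.1.** *Let $\theta_1,\dots,\theta_J\in\mathbb R^d$ lie in a ball of radius $r$, and let $s>0$. There is a probability vector $\pi$ with*
$$\max_j\pi_j\le e^{r^2/s^2}/J$$
*such that $X=\theta_I+sG$ is $\sqrt2s$-Poincaré, where $I\sim\pi$ and $G\sim\gamma_d$ are independent.*

*Proof.* Let $p_j$ be the density of $\mathcal N(\theta_j,s^2\mathrm{Id})$, and set $q=\sum_j\pi_jp_j$ and $D_j=\mathrm{KL}(p_j\|q)$. Choose $\pi$ to maximize the continuous function
$$\Phi(\pi)=-\sum_j\pi_j\ln\pi_j-2\sum_j\pi_jD_j$$
on the simplex.

The sum $\sum_j\pi_jD_j$ is the mutual information between $I$ and $X$. It equals the differential entropy of $q$ minus a constant. Replacing $q$ by the Gaussian of covariance $s^2\mathrm{Id}$ at the center of the ball can only increase this sum, so it is at most $r^2/(2s^2)$. Comparison with the uniform prior gives
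$$\Phi(\pi)\ge\ln J-r^2/s^2.$$

Let $g$ be a function on the support of $\pi$ with $\mathbb Eg(I)=0$, and let $\bar g(x)=\mathbb E[g(I)\mid X=x]$, which is bounded. Replacing $\pi$ by $(1+tg)\pi$ replaces $q$ by $(1+t\bar g)q$. At $t=0$, the first two derivatives of $\Phi$ along this path are
$$-\mathbb E\big[g(I)(\ln\pi_I+2D_I)\big]\qquad\text{and}\qquad-\mathbb Eg(I)^2+2\,\mathbb E\bar g(X)^2 .$$

The first vanishes for all $g$, so $\ln\pi_j+2D_j$ is constant on the support. Averaging identifies the constant as $-\Phi(\pi)$. Since $D_j\ge0$, we get $\pi_j\le e^{-\Phi(\pi)}\le e^{r^2/s^2}/J$.

The second is nonpositive, so $\|\bar g(X)\|_2\le\|g(I)\|_2/\sqrt2$. Let $\phi$ be admissible with $\mathbb E\phi(X)=0$, and take $g(j)=\mathbb E[\phi(X)\mid I=j]$. Then
$$\|g(I)\|_2^2=\mathbb E[\phi(X)\bar g(X)]\le\|\phi(X)\|_2\,\|g(I)\|_2/\sqrt2,$$
so $\mathbb Eg(I)^2\le\frac12\operatorname{Var}\phi(X)$. The law of total variance and the Gaussian Poincaré inequality give
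$$\operatorname{Var}\phi(X)\le s^2\,\mathbb E|\nabla\phi(X)|^2+\tfrac12\operatorname{Var}\phi(X).\qquad∎$$

### B.2 Constructing the noise

Apply Lemma B.1 to $\theta_j=Mf_j$ with $s=1/L$. The vector $X/\sqrt\rho$ is $a$-Poincaré with $a=\sqrt2/(C_0\ell^{5/2})$. We fix $C_0$ so that Theorem 4.5 applies to it with $\delta=1/18$. Absorbing $sG/\sqrt\rho$ into the resulting vector, we obtain $U$, independent of $I$, such that
$$d_{\rm TV}\big(\operatorname{law}(\theta_I/\sqrt\rho+U),\gamma_d\big)\le\delta.\tag{4}$$

Let $I_0,I_1,I_2\sim\pi$, the vector $U$, and $W\sim\gamma_d$ be mutually independent. Set
$$A=(M_1f_{I_1},M_2f_{I_2}),\qquad\tilde E=A/\sqrt\rho+U.$$
Each block of $\tilde E$ has the law of the corresponding block of the vector in (4). It is therefore within $\delta$ of a standard Gaussian.

Applying a maximal coupling to each block gives a vector $E'$ with exactly standard Gaussian blocks and $\mathbb P[E'\ne\tilde E]\le2\delta$. We carry out this step independently of $(I_0,W)$. The noise $E=\sqrt\rho E'+\sqrt{1-\rho}\,W$ is then $\rho$-dependent and independent of $I_0$. Validity gives
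$$\mathbb E\psi(\theta_{I_0}+E)\le1/3 .$$

On the event $\{E'=\tilde E\}$,
$$\theta_{I_0}+E=A+\sqrt\rho\,\big(\theta_{I_0}/\sqrt\rho+U\big)+\sqrt{1-\rho}\,W .$$
The vector in parentheses is independent of $(A,W)$ and satisfies (4). Thus the law of the right-hand side is within $\delta$ of that of $A+W$, and
$$\mathbb E\psi(A+W)\le\tfrac13+3\delta=\tfrac12 .$$

The test detects all distinct pairs, so
$$\mathbb E\psi(A+W)\ge\tfrac23\,\mathbb P[I_1\ne I_2]\ge\tfrac23\big(1-\max_j\pi_j\big).$$
Hence $\max_j\pi_j\ge1/4$, and Lemma B.1 gives $J\le4e^{L^2r^2}$. ∎

## Appendix C Construction of the learning methods

### C.1 Proof of Theorem 4.1

Call a subset of $\mathcal F$ *separated* if $N(f-f')>1$ for all its distinct elements. By Theorem 4.4, a separated set on which $|Mf|\le r$ has at most $4e^{L^2r^2}$ elements.

Let $r_j=2^j/L$ and $j_0=\lceil\log_2\sqrt d\,\rceil$. We construct sets $\mathcal U_j$ of at most $4e^{4^j}$ unit vectors, and convex sets
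$$\mathcal F_0=\mathcal F,\qquad\mathcal F_j=\{g\in\mathcal F_{j-1}:|\langle u,Mg\rangle|\le r_j/4\text{ for all }u\in\mathcal U_j\},$$
such that
$$g\in\mathcal F_j,\ |Mg|\le r_j\quad\Longrightarrow\quad N(g)\le10+2j.\tag{5}$$

**Base case.** If $g\in\mathcal F$ had $|Mg|\le r_0$ and $N(g)>10$, the eleven functions $ig/10$, $0\le i\le10$, would be separated. This is impossible, since $4e<11$.

**Induction step.** Take a maximal separated subset $\{g_i\}$ of
$$\mathcal A=\{g\in\mathcal F_{j-1}:|Mg|\le r_j\}.$$
It has at most $4e^{4^j}$ elements, and the convex cells $\mathcal A_i=\{g\in\mathcal A:N(g-g_i)\le1\}$ cover $\mathcal A$. Each cell falls into one of two cases.

- If some $g'\in\mathcal A_i$ has $|Mg'|\le r_{j-1}$, then by induction every $g\in\mathcal A_i$ satisfies $N(g)\le N(g')+2\le10+2j$.
- Otherwise, the convex set $M\mathcal A_i$ misses the centered ball of radius $r_{j-1}=r_j/2$. Some unit vector $u$ then satisfies $\langle u,Mg\rangle\ge r_j/2$ on $\mathcal A_i$. We put $u$ in $\mathcal U_j$, which makes $\mathcal A_i$ disjoint from $\mathcal F_j$.

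This proves (5).

**The estimate.** Define a norm on $\mathbb R^d$ by
$$\nu(z)=\max\Big\{2^{-j_0}|z|,\ \max_{1\le j\le j_0}\ \max_{u\in\mathcal U_j}2^{2-j}|\langle u,z\rangle|\Big\}.$$
If $g\in\mathcal F$ and $\nu(Mg)\le1/L$, then (5) applies with $j=j_0$. Since $\mathcal F$ is convex and contains $0$, rescaling gives
$$N(g)\le(10+2j_0)\max\{1,L\,\nu(Mg)\},\qquad g\in\mathcal F.\tag{6}$$

Fix a sequence in $\mathcal F$ whose image is dense in $M\mathcal F$. Let $\hat f(y)$ be its first element that minimizes $\nu(y-M\,\cdot)$ over $\mathcal F$ up to an additive error of $1$. For $y=Mf+E$, we have $\nu(M\hat f-Mf)\le2\nu(E)+1$. As $(\hat f-f)/2\in\mathcal F$, inequality (6) yields
$$N(\hat f-f)\le C\ell L\,(\nu(E)+1).$$

It remains to bound $\nu(E)$. A $\sigma$-subgaussian vector satisfies $\mathbb Ee^{|E|^2/(4\sigma^2)}\le2^{d/2}$. For $t\ge8$, a union bound therefore gives
$$\mathbb P[\nu(E)>t\sigma]\le2^{d/2}e^{-t^2d/4}+\sum_{j\ge1}8e^{4^j}e^{-4^jt^2/32}\le10e^{-t^2/16}.$$
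Taking $t=C\sqrt{\ln(2/\delta)}$ concludes the proof. ∎

### C.2 Proof of Corollary 4.2

Apply Theorem 4.1 with $N=N_w$ and $\delta=\alpha/2$, and set $\hat f_i=\hat f(Y_i,Y_i)$. The duplicated noise $(E_i,E_i)$ is $\sqrt2$-subgaussian. By a union bound, with probability at least $1-\alpha$, we have $|\hat f_i(x)-f_i(x)|\le B(x)$ for both $i$ and all $x$. Both inclusions follow from the triangle inequality. ∎

### C.3 Proof of Theorem 4.3

Let $\mathcal T$ be a maximal subset of $M\mathcal F$ with pairwise distances larger than $\varepsilon$. Let $\hat\theta$ be a point of $\mathcal T$ nearest to $y=Mf+E$, with ties broken by a fixed enumeration, and let $\hat f\in\mathcal F$ be a fixed preimage of $\hat\theta$.

Choose $\theta_0\in\mathcal T$ with $|\theta_0-Mf|\le\varepsilon$, and set $v=\hat\theta-\theta_0$. The inequality $|y-\hat\theta|\le|y-\theta_0|$ gives $\langle y-\theta_0,v\rangle\ge|v|^2/2$. If $|v|\ge4\varepsilon$, it follows that
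$$\langle E,v/|v|\rangle\ge|v|/4.$$

Let $t\ge4\varepsilon$. By Theorem 4.4, the shell $2^jt<|\theta-\theta_0|\le2^{j+1}t$ contains at most $4\exp(4^{j+1}L^2t^2)$ points of $\mathcal T$. Since $\sigma\le1/(16L)$,
$$\mathbb P[|v|>t]\le4\sum_{j\ge0}\exp\Big(4^{j+1}L^2t^2-\frac{4^jt^2}{32\sigma^2}\Big)\le4\sum_{j\ge0}\exp\Big(-\frac{4^jt^2}{64\sigma^2}\Big).$$
This is at most $\delta$ for $t=4\varepsilon+C\sigma\sqrt{\ln(2/\delta)}$. The result follows from $|M\hat f-Mf|\le|v|+\varepsilon$. ∎
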